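\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{How many stored samples are needed to replace output derivatives?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sampled-data controllers that apply constant gains to the $N$ latest measurements of an LTI system of relative degree $r\ge2$. Finite-difference implementations of feedback with $r-1$ output derivatives sample uniformly and have $N\ge r$. We show that $N$ need not grow with $r$ if the sampling instants may form a designed periodic pattern. First, for a SISO system, every stabilizing feedback of this type can be implemented with $N=3$: any smaller decay rate is kept, and the output and its first derivative are reproduced with any accuracy. This is impossible with $N=2$ if the feedback uses a derivative of order two or higher. With $m$ inputs and $l$ outputs, $N=ml+2$ suffices. Second, if only stability is required, $N=2$ suffices for every stabilizable and detectable system of relative degree $r\ge2$, with any decay rate if the system is controllable and observable. Finally, a chain of $r\ge2$ integrators cannot be stabilized with $N=1$ under any sampling, or with $N<r$ under uniform sampling. The constructions use high gains and closely spaced samples.
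\end{abstract}

\section{Introduction}
Feedback from an output and its first $r-1$ derivatives can be replaced by feedback from $r$ delayed values of the output \cite{Niculescu2004,Karafyllis2008,French2009,Fridman2017}. For a chain of $r$ integrators and constant delays, fewer terms do not suffice \cite{Kharitonov2005}. Selivanov and Fridman \cite{Selivanov2018a} developed a sampled-data version for systems of relative degree $r$. Their controller combines $r$ uniformly sampled measurements, and the gaps between them contain more and more sampling periods as the sampling gets faster. In \cite{Selivanov2018b}, they showed that $r$ consecutive measurements are enough.

We ask whether such a controller has to store $r$ measurements. The structure is kept as in \cite{Selivanov2018a}: constant gains, a zero-order hold, and no internal state except the stored samples. The only new freedom is that the sampling instants, which are fixed off-line, need not be equally spaced.

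It is known that little memory is needed if the \emph{gains} vary in time \cite{Kabamba1987,Aeyels1992}. Artstein and Weiss \cite{Artstein2005} steered any minimal SISO system to zero using one sample and a time-varying gain. Recently, Zhang and Fridman \cite{Zhang2026} stabilized every minimal system in prescribed time using artificial delays and time-varying gains, also with sampled measurements. It is also known that varying the sampling interval \cite{Kushner1969} or the delay \cite{Michiels2005} can stabilize particular loops. To our knowledge, the memory required by a \emph{constant-gain} controller with designed sampling has not been determined. The answer differs from the one for time-varying gains, since one sample is not enough.

In Section~\ref{sec:2}, we show that three samples implement any stabilizing derivative-dependent controller for a SISO system of relative degree $r\ge2$. Three is minimal as soon as a derivative of order two or higher is used. For $m$ inputs and $l$ outputs, $ml+2$ samples suffice. In Section~\ref{sec:3}, we drop the requirement to reproduce the transients. Then two samples stabilize every stabilizable and detectable system with $r\ge2$, whether or not a stabilizing derivative-dependent controller exists. We also prove lower bounds for a chain of $r\ge3$ integrators, which show that the least number of samples for this system is as follows.
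\begin{center}
\begin{tabular}{llc}
\hline
Goal & Sampling & Samples\\ \hline
stabilization & uniform & $r$\\
implementation & designed & $3$\\
stabilization & designed & $2$\\ \hline
\end{tabular}
\end{center}

\textit{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\rho(\cdot)$ is the spectral radius, $\col\{\cdot\}$ stacks vectors, and $\delta_{ij}$ is the Kronecker symbol. A system is minimal if it is controllable and observable.

\subsection*{Auxiliary lemmas}
\begin{lemma}[Normal form \cite{Isidori1995,Ilchmann2007}]\label{lem:NF}
Let $(A,B,C)$ be a SISO system of order $n$ and relative degree $r$. There are linear coordinates $x=(y,\xi,\eta)$, where $\xi=\col\{\dot y,\ldots,y^{(r-1)}\}$ and $\eta\in\R^{n-r}$, in which
\begin{equation*}
y^{(r)}=CA^rx+CA^{r-1}Bu,\qquad \dot\eta=Q\eta+Py.
\end{equation*}
If $(A,B)$ is controllable, then so is $(Q,P)$.
\end{lemma}
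\begin{lemma}[Reduction to one channel \cite{Davison1973}]\label{lem:SISO}
If $(A,B,C)$ is minimal, then $A+BFC$ has distinct eigenvalues for some $F$. Consequently, $(A+BFC,Bg,fC)$ is minimal for almost all columns $g$ and rows $f$.
\end{lemma}
\begin{lemma}[Sampled integrators \cite{Astrom1984,Weller2001}]\label{lem:EF}
The zero-order hold discretization of $y^{(r)}=u$ with the step $h$ has the transfer function $\frac{h^r}{r!}E_r(z)/(z-1)^r$. Here $E_r$ is a monic polynomial of degree $r-1$ whose roots are real and negative, and $z^{r-1}E_r(1/z)=E_r(z)$.
\end{lemma}

\section{Derivative-dependent control using three stored samples}\label{sec:2}
Throughout the paper, the plant is
\begin{equation}\label{LTI}
\dot x=Ax+Bu,\quad y=Cx,\quad x\in\R^n,\ u\in\R^m,\ y\in\R^l,
\end{equation}
and its relative degree is $r\ge2$:
\begin{equation}\label{rd}
CA^iB=0\quad(0\le i\le r-2),\qquad CA^{r-1}B\ne0.
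\end{equation}
Thus $y^{(i)}=CA^ix$ for $i\le r-1$, whatever the input. The derivative-dependent controller
\begin{equation}\label{der}
\textstyle u(t)=\sum_{i=0}^{r-1}\bar K_iy^{(i)}(t)
\end{equation}
gives $\dot x=\bar Dx$ with $\bar D=A+B\sum_{i=0}^{r-1}\bar K_iCA^i$. We denote the output of this loop by $\bar y(t)=Ce^{\bar Dt}x(0)$.

A \emph{clock} is a sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$. It is \emph{uniform} if $t_k=kh$, and \emph{periodic} if $t_{k+p}=t_k+T$ for some $p$ and $T$ and all $k$. A controller with $N$ samples has the form
\begin{equation}\label{SD}
\textstyle u(t)=\sum_{i=0}^{N-1}K_iy(t_{k-i}),\qquad t\in[t_k,t_{k+1}),
\end{equation}
with constant $K_i\in\R^{m\times l}$. The initial content of the memory, denoted by $y(t_{-1}),\ldots,y(t_{1-N})$, is arbitrary. Put
\begin{equation*}
X_0=\col\{x(0),y(t_{-1}),\ldots,y(t_{1-N})\}.
\end{equation*}
The controller \eqref{SD} stabilizes \eqref{LTI} with the decay rate $\alpha>0$ if $|x(t)|\le Me^{-\alpha t}|X_0|$ for some $M$ and all $X_0$, $t\ge0$.

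\subsection{Sampling intervals as gains}
For a short interval, $y(t_k)-y(t_{k-1})\approx(t_k-t_{k-1})\dot y(t_k)$. Hence the length of the interval acts as an adjustable \emph{positive} gain on $\dot y$. To use this, introduce the auxiliary law
\begin{equation}\label{PD}
u(t)=Ky(\tau_j)+G_j\dot y(\tau_j),\qquad t\in[\tau_j,\tau_{j+1}),
\end{equation}
where $\{\tau_j\}$ is a clock, $\tau_{j+p}=\tau_j+T$, and $G_{j+p}=G_j$. Write the solutions of \eqref{LTI}, \eqref{PD} as $x(t)=\Phi(t)x(0)$. Suppose that
\begin{equation}\label{cone}
\textstyle G_j=\sum_{i=1}^{N-1}\lambda_{ji}L_i,\qquad \lambda_{ji}=\lambda_{j+p,i}\ge0,
\end{equation}
for some matrices $L_i$. For large $a>0$, consider the following instance of \eqref{SD}:
\begin{equation}\label{diff}
\textstyle u(t)=Ky(t_k)+a\sum_{i=1}^{N-1}L_i[y(t_{k-i+1})-y(t_{k-i})].
\end{equation}
Its clock splits each $[\tau_j,\tau_{j+1})$ into $2N-2$ short intervals of the lengths
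\begin{equation}\label{clock}
\underbrace{a^{-2},\ldots,a^{-2}}_{N-1},\ \tfrac{\lambda_{j,N-1}}{a}+a^{-2},\ \ldots,\ \tfrac{\lambda_{j1}}{a}+a^{-2},
\end{equation}
followed by one long interval. The first $N-1$ intervals flush the memory, and the next $N-1$ set the gains.

\begin{lemma}\label{lem:real}
Let \eqref{rd} and \eqref{cone} hold, and let $\rho(\Phi(T))<e^{-\alpha T}$. For every $\epsilon>0$ and all large enough $a$, the solutions of \eqref{LTI}, \eqref{diff}, \eqref{clock} satisfy
\begin{equation*}
|x(t)-\Phi(t)x(0)|\le\epsilon e^{-\alpha t}|X_0|,\qquad t\ge0.
\end{equation*}
In particular, \eqref{diff} stabilizes \eqref{LTI} with the decay rate $\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:real}.

\subsection{Minimal memory}
Let \eqref{der} stabilize \eqref{LTI} with a decay rate $\alpha'>0$. We call \eqref{der} \emph{implementable with $N$ samples} if, for all $\alpha\in(0,\alpha')$ and $\epsilon>0$, there are gains $K_i$ and a periodic clock such that \eqref{SD} stabilizes \eqref{LTI} with the decay rate $\alpha$ and
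\begin{equation}\label{approx}
|y(t)-\bar y(t)|+|\dot y(t)-\dot{\bar y}(t)|\le\epsilon e^{-\alpha t}|X_0|
\end{equation}
for all $X_0$ and $t\ge0$.

\begin{theorem}\label{th:1}
Let \eqref{rd} hold, and let \eqref{der} exponentially stabilize \eqref{LTI}.
\begin{itemize}
\item[(i)] The controller \eqref{der} is implementable with $ml+2$ samples. For $m=l=1$, three samples suffice.
\item[(ii)] If $m=l=1$ and $\bar K_i\ne0$ for some $i\ge2$, then \eqref{der} is not implementable with fewer than three samples.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:1}.

\begin{remark}
The higher derivatives are never estimated. Their effect is produced by holding multiples of $\dot y$, of both signs, for different lengths of time. We choose $G_j$ in \eqref{PD} so that $\Phi(T)=e^{\bar DT}$ holds \emph{exactly}. Assigning the map over one period is an idea from \cite{Kabamba1987}; see also the $n^2$-dimensional rank condition in \cite{Zhang2026}. Here it is combined with a scaling that keeps $y$ and $\dot y$ accurate inside the period. The input and the higher derivatives of $y$ may be large there.
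\end{remark}

\section{Stabilization using two stored samples}\label{sec:3}
With $N=2$, all the gains $G_j$ in \eqref{cone} are nonnegative multiples of one matrix. This sign restriction is the reason for Theorem~\ref{th:1}(ii). However, it does not prevent stabilization.

\subsection{Stabilizability conditions}
\begin{theorem}\label{th:2}
Let \eqref{rd} hold and $\alpha>0$. Assume that all uncontrollable and all unobservable eigenvalues of $A$ have real parts less than $-\alpha$. For every $\bar h>0$, there are constant gains $K_0$, $K_1$ and a periodic clock with $t_{k+1}-t_k\le\bar h$ such that
\begin{equation}\label{two}
u(t)=K_0y(t_k)+K_1y(t_{k-1}),\qquad t\in[t_k,t_{k+1}),
\end{equation}
stabilizes \eqref{LTI} with the decay rate $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:2}.

Thus, under \eqref{rd}, the system can be exponentially stabilized by \eqref{two} if and only if it is stabilizable and detectable. Unstable zeros are allowed.

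\begin{remark}
For a minimal SISO system with $CA^{r-1}B>0$, the proof gives the ordinary digital PD controller
\begin{equation*}
u(t)=-c\,y(t_k)-a[y(t_k)-y(t_{k-1})].
\end{equation*}
One can take any large enough $c$ and then any large enough $a$. All further dependence on the plant is in the clock.
\end{remark}

\subsection{Lower bounds}
\begin{theorem}\label{th:3}
Consider the scalar system $y^{(r)}=u$ with $r\ge2$.
\begin{itemize}
\item[(i)] If $N=1$, no gain and no clock make all solutions of the closed-loop system converge to zero.
\item[(ii)] If $N<r$ and the clock is uniform, no gains and no sampling period make \eqref{SD} stabilizing.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:3}.

Part (i) shows that two samples in Theorem~\ref{th:2} cannot be reduced to one. Part (ii) is attained, since $N=r$ suffices by \cite{Selivanov2018b}. It is a sampled-data counterpart of \cite{Kharitonov2005}, but it bounds the length of the memory rather than the number of nonzero gains. Every stabilizing controller \eqref{der} for this system has $\bar K_{r-1}\ne0$, so the table in the Introduction follows.

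\begin{remark}
Theorems~\ref{th:1} and \ref{th:2} reduce the number of stored samples, not the sampling rate. Stability follows from a strict bound on a spectral radius, so it survives small enough changes of the gains and of the periodic pattern. We do not estimate these margins, and the high gains amplify noise. We also do not claim that $ml+2$ is minimal when $ml>1$.
\end{remark}

\subsection{Example}
Consider $\dddot y=u$, which is the plant used in \cite{Selivanov2018a}. By Theorem~\ref{th:3}(ii), it needs three samples under uniform sampling. Take
\begin{equation*}
u(t)=-6y(t_k)-\varepsilon^{-2}[y(t_k)-y(t_{k-1})]
\end{equation*}
and repeat the ten sampling intervals
\begin{equation*}
\varepsilon^3,\ \varepsilon,\ \gamma_1\varepsilon,\ \varepsilon^3,\ 1,\quad
\varepsilon^3,\ \varepsilon,\ \gamma_2\varepsilon,\ \varepsilon^3,\ 1,
\end{equation*}
where $\gamma_1=14/3$ and $\gamma_2=74/25$.

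In each group of five, the first, second, and fourth intervals change $x=\col\{y,\dot y,\ddot y\}$ by $O(\varepsilon)$. On the third, $u=-\dot y/\varepsilon+O(1)$, which subtracts $\gamma_i\dot y+O(\varepsilon)$ from $\ddot y$. On the fifth, $u=-6y+O(\varepsilon)$. As $\varepsilon\to0$, the effect of the previously stored sample vanishes, and the group acts on $x$ by
\begin{equation*}
\begin{bmatrix}0&1&\frac12\\-3&1&1\\-6&0&1\end{bmatrix}
\begin{bmatrix}1&0&0\\0&1&0\\0&-\gamma_i&1\end{bmatrix}.
\end{equation*}
The range of this matrix is the plane $\ddot y=2\dot y-2y$. In the coordinates $(y,\dot y)$ on this plane, it acts by
\begin{equation*}
R_i=\begin{bmatrix}-1&2-\gamma_i/2\\-5&3-\gamma_i\end{bmatrix}.
\end{equation*}
We have $R_1=-\col\{1,5\}\,[1,\ \frac13]$ and $R_2\col\{1,5\}=\frac85\col\{1,-3\}$, so $R_1R_2R_1=0$. Hence the closed-loop map over one period tends to a nilpotent matrix, while the period tends to $2$. Any given decay rate is therefore achieved for small enough $\varepsilon$.

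\appendices
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Let $X$ consist of $x(\tau_j)$ and the $N-1$ samples taken before $\tau_j$. We go through the intervals \eqref{clock} in order, using $\dot y=CAx$.

On the first $N-1$ intervals, $u=O(a)|X|$. Their lengths are $a^{-2}$, so each changes $x$ by $O(1/a)|X|$. On each of the next $N-1$ intervals, all the differences in \eqref{diff} are taken across earlier intervals from \eqref{clock}. These differences are $O(1/a)|X|$. Hence $u=O(1)|X|$, and $x$ again changes by $O(1/a)|X|$.

Thus $x(t)=x(\tau_j)+O(1/a)|X|$ on all the short intervals. The increment of $y$ across a short interval of length $\theta$ is then $\theta[CAx(\tau_j)+O(1/a)|X|]$. On the long interval, \eqref{cone}--\eqref{clock} give
\begin{equation*}
u=Ky(\tau_j)+G_j\dot y(\tau_j)+O(1/a)|X|.
\end{equation*}
Applying this for $j=0,\ldots,p-1$, we obtain
\begin{equation}\label{oneperiod}
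\textstyle\max_{t\in[0,T]}|x(t)-\Phi(t)x(0)|=O(1/a)|X_0|.
\end{equation}

Let $\Psi_a$ map $X_0$ to the corresponding vector at the time $T$. The samples stored before $T$ converge to $C\Phi(\tau_{p-1})x(0)$. Therefore,
\begin{equation*}
\Psi_a\to\Psi=\begin{bmatrix}\Phi(T)&0\\ *&0\end{bmatrix}\quad\text{as }a\to\infty.
\end{equation*}
Choose an operator norm and a number $\beta$ with $\|\Psi\|<\beta<e^{-\alpha T}$. For large $a$, we have $\|\Psi_a\|\le\beta$ and
\begin{equation*}
\|\Psi_a^k-\Psi^k\|\le k\beta^{k-1}\|\Psi_a-\Psi\|.
\end{equation*}
So $\sup_ke^{\alpha kT}\|\Psi_a^k-\Psi^k\|\to0$. Together with \eqref{oneperiod}, applied on each period, this proves the lemma.

\section{Proof of Theorem~\ref{th:1}}\label{app:1}
(i) Let $0=s_0<\cdots<s_p=1$ be a partition, to be fixed below independently of $T$. Consider \eqref{PD} with
\begin{equation*}
K=\bar K_0,\quad\tau_j=Ts_j,\quad G_j=T^{2-r}\Theta_j,\quad 0\le j<p.
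\end{equation*}
We will find $\Theta=(\Theta_0,\ldots,\Theta_{p-1})$ such that $\Phi(T)=e^{\bar DT}$.

\emph{Step 1: Scaling.} Put $A_0=A+B\bar K_0C$. By \eqref{rd}, $CA_0^i=CA^i$ for $i\le r-1$ and $CA_0^iB=0$ for $i\le r-2$. For $s\in[0,1]$, define
\begin{equation*}
\omega(s)=\dot y(Ts),\qquad\mu(s)=T^{r-2}[u(Ts)-\bar K_0y(Ts)].
\end{equation*}
The plant gives
\begin{equation}\label{voc}
\textstyle x(Ts)=e^{A_0Ts}\bigl[x(0)+T^{3-r}\int_0^se^{-A_0T\sigma}B\mu(\sigma)\,d\sigma\bigr].
\end{equation}
Hence $\omega=\omega_0+T\mathcal G\mu$, where $\omega_0(s)=CA_0e^{A_0Ts}x(0)$ and $\mathcal G$ is the convolution on $[0,s]$ with the kernel
\begin{equation*}
\textstyle T^{2-r}CA_0e^{A_0Ts}B=\sum_{i\ge r-2}T^{i+2-r}CA_0^{i+1}B\,\frac{s^i}{i!}.
\end{equation*}
The kernel is entire in $(T,s)$ and is $O(s^{r-2})$ at $s=0$. So $\mathcal G\colon L^\infty(0,1)\to C^{r-2}[0,1]$ is bounded and depends smoothly on $T$, including at $T=0$.

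The laws \eqref{PD} and \eqref{der} become $\mu=\mathcal K\omega$ and $\mu=\bar{\mathcal K}\omega$, respectively, where
\begin{align*}
(\mathcal K\omega)(s)&=\textstyle\Theta_j\omega(s_j)-T^{r-1}\bar K_0\int_{s_j}^s\omega(\sigma)\,d\sigma,\\
(\bar{\mathcal K}\omega)(s)&=\textstyle\sum_{i=1}^{r-1}T^{r-1-i}\bar K_i\omega^{(i-1)}(s),
\end{align*}
and $s\in[s_j,s_{j+1})$ in the first line. Both operators are bounded from $C^{r-2}$ to $L^\infty$ and are polynomial in $(T,\Theta)$. For bounded $\Theta$ and small $|T|$, the first loop has
\begin{equation}\label{res}
\omega=(I-T\mathcal G\mathcal K)^{-1}\omega_0,\qquad\mu=\mathcal R\omega_0,
\end{equation}
where $\mathcal R=\mathcal K(I-T\mathcal G\mathcal K)^{-1}$ is smooth in $(T,\Theta)$. The second loop has the same representation with $\bar{\mathcal K}$ and the corresponding $\bar{\mathcal R}$.

\emph{Step 2: The map over one period.} By the Cayley--Hamilton theorem, $e^{A_0t}=\sum_{i=0}^{n-1}\beta_i(t)A_0^i$ with entire functions $\beta_i(t)=t^i/i!+O(t^n)$. Thus
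\begin{equation*}
\textstyle e^{A_0Ts}=\sum_{i=0}^{n-1}\varphi_i(T,s)(TA_0)^i,
\end{equation*}
where $\varphi_i(T,s)=T^{-i}\beta_i(Ts)$ is entire and $\varphi_i(0,s)=s^i/i!$. Substituting this into \eqref{voc} and \eqref{res}, we get
\begin{multline}\label{mono}
e^{-A_0T}\Phi(T)=I\\
\textstyle+T^{3-r}\sum_{i,k=0}^{n-1}(TA_0)^iBH_{ik}CA_0(TA_0)^k.
\end{multline}
Here
\begin{equation*}
\textstyle H_{ik}(T,\Theta)=\int_0^1\varphi_i(T,-s)\,\mathcal R[\varphi_k(T,\cdot)I_l](s)\,ds\in\R^{m\times l},
\end{equation*}
with $\mathcal R$ applied to each column. Formula \eqref{mono} also holds with $e^{\bar DT}$ in place of $\Phi(T)$ if $H_{ik}$ is replaced by the matrix $\bar H_{ik}(T)$ built from $\bar{\mathcal R}$. So it is enough to solve
\begin{equation}\label{match}
H_{ik}(T,\Theta)=\bar H_{ik}(T),\qquad 0\le i,k<n.
\end{equation}
Both sides are smooth near $T=0$, and
\begin{equation}\label{H0}
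\textstyle H_{ik}(0,\Theta)=\frac{(-1)^i}{(i+1)!\,k!}\sum_j\Theta_js_j^k\bigl(s_{j+1}^{i+1}-s_j^{i+1}\bigr).
\end{equation}

\emph{Step 3: The partition.} The $n^2$ polynomials $\sigma^k(\theta^{i+1}-\sigma^{i+1})$, $0\le i,k<n$, are linearly independent, as differentiation in $\theta$ shows. Hence the vectors $V(\sigma,\theta)\in\R^{n^2}$ of their values span $\R^{n^2}$ when $(\sigma,\theta)$ runs over any nonempty open set. For $\nu=1,\ldots,n^2$, we can therefore choose
\begin{equation*}
(\nu-1)/n^2<\sigma_\nu<\theta_\nu<\nu/n^2
\end{equation*}
so that $V(\sigma_\nu,\theta_\nu)$ is not in the span of the previously chosen vectors. Let the partition consist of $0$, $1$, and all $\sigma_\nu$, $\theta_\nu$.

Then the linear map \eqref{H0} from $\Theta$ to $(H_{ik})$ is onto. So \eqref{match} has a solution at $T=0$, and the derivative in $\Theta$ is onto there. By the implicit function theorem, \eqref{match} has a bounded solution $\Theta(T)$ for all small $T>0$. For this solution, $\Phi(T)=e^{\bar DT}$.

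\emph{Step 4: Accuracy.} By \eqref{res}, $\omega=\omega_0+O(T)|x(0)|$ uniformly on $[0,1]$ in both loops. Hence, on $[0,T]$, their outputs and the first derivatives of the outputs differ by $O(T)|x(0)|$. At each instant $kT$, both loops have the state $e^{\bar DkT}x(0)$. Thus the law \eqref{PD} satisfies
\begin{equation*}
|y(t)-\bar y(t)|+|\dot y(t)-\dot{\bar y}(t)|\le MTe^{-\alpha't}|x(0)|
\end{equation*}
for all $t\ge0$, with $M$ independent of small $T$. Fix $T$ with $MT\le\epsilon/2$. Note that $\rho(\Phi(T))\le e^{-\alpha'T}<e^{-\alpha T}$.

Let $L_1,\ldots,L_{ml}$ be a basis of $\R^{m\times l}$, and let $L_{ml+1}=-(L_1+\cdots+L_{ml})$. Every matrix is a nonnegative combination of these, so \eqref{cone} holds with $N=ml+2$. Since $y=Cx$ and $\dot y=CAx$, Lemma~\ref{lem:real} gives the decay rate $\alpha$ and \eqref{approx}.

(ii) The case $N=1$ is the case $N=2$ with $K_1=0$. Suppose that a sequence of controllers \eqref{two} satisfies \eqref{approx} with $\epsilon\to0$. All limits below are along this sequence. Take $y(t_{-1})=0$ and write $y=Y(t)x(0)$, $u=U(t)x(0)$. For the controller \eqref{der}, the corresponding rows are
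\begin{equation*}
\textstyle\bar Y(t)=Ce^{\bar Dt},\qquad\bar U(t)=\sum_{i=0}^{r-1}\bar K_iCA^ie^{\bar Dt},
\end{equation*}
and $\dot{\bar Y}(t)=CAe^{\bar Dt}$.

By Lemma~\ref{lem:NF}, $u$ is a fixed linear combination of $y,\ldots,y^{(r)}$ and $\eta$, where $\dot\eta=Q\eta+Py$. Since $Y\to\bar Y$ uniformly on $[0,3]$, we get $U\to\bar U$ in the sense of distributions on $(0,3)$.

The rows $C,\ldots,CA^{r-1}$ are linearly independent, so $\bar U\not\equiv0$. Being analytic and decaying, $\bar U$ is not constant on any interval. It follows that the longest part of a sampling interval lying in $[0,3]$ has length tending to zero. Indeed, otherwise $U$ would be constant on a fixed interval along a subsequence, and so would its limit.

Put $c=K_0+K_1$ and $\gamma(t)=-K_1(t_k-t_{k-1})$ for $t\in[t_k,t_{k+1})$. By \eqref{approx}, uniformly on $[1,2]$,
\begin{equation}\label{Uexp}
U(t)=c\,[\bar Y(t)+o(1)]+\gamma(t)[\dot{\bar Y}(t)+o(1)].
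\end{equation}
Choose vectors $e_j$ with $CA^ie_j=\delta_{ij}$ for $0\le i,j<r$. Choose a smooth $\phi\ge0$ supported in $(1,2)$ with $\int\phi=1$, and put $d=\int\phi\gamma$. For each controller, $\gamma$ does not change sign, so $\int\phi|\gamma|=|d|$. We have
\begin{equation*}
\textstyle J_j=\int\phi(t)U(t)e^{-\bar Dt}e_j\,dt\to\bar K_j.
\end{equation*}
On the other hand, \eqref{Uexp} gives
\begin{equation*}
J_j=c\,\delta_{0j}+d\,\delta_{1j}+o(1)(|c|+|d|).
\end{equation*}
The cases $j=0,1$ show that $|c|+|d|$ is bounded. Then $\bar K_j=0$ for all $j\ge2$, which is a contradiction.

\section{Proof of Theorem~\ref{th:2}}\label{app:2}
By Lemma~\ref{lem:real}, it is enough to find a law \eqref{PD} with $\tau_{j+1}-\tau_j\le\bar h$ and $\rho(\Phi(T))<e^{-\alpha T}$ whose gains $G_j$ are nonnegative multiples of one matrix.

In the coordinates of the Kalman decomposition, $\Phi(T)$ is block triangular. One diagonal block is the corresponding map for the minimal part, which also satisfies \eqref{rd}. The other blocks have the eigenvalues $e^{\lambda T}$, where $\lambda$ is an uncontrollable or unobservable eigenvalue of $A$. Thus we may assume that \eqref{LTI} is minimal.

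By Lemma~\ref{lem:SISO}, there are $F$, $f$, $g$ such that $(A_F,b,fC)$ is minimal and $fCA^{r-1}b=1$, where $A_F=A+BFC$ and $b=Bg$. (For $m=l=1$, take $F=0$ and $g=1$.) By \eqref{rd},
\begin{equation}\label{AF}
CA_F^i=CA^i,\qquad A_F^ib=A^ib,\qquad i\le r-1.
\end{equation}
Put $u=Fy+gv$ and $z=fy$. The system
\begin{equation}\label{sys}
\dot x=A_Fx+bv,\qquad z=fCx
\end{equation}
has relative degree $r$. We use its coordinates $x=(z,\xi,\eta)$ from Lemma~\ref{lem:NF}, in which $\xi_1=\dot z=fCAx$.

Holding $u=Fy+gv$ constant for a time $h\in(0,\bar h]$ maps $x$ to $A_hx+b_hv$, where
\begin{equation*}
\textstyle A_h=e^{Ah}+\int_0^he^{As}ds\,BFC,\qquad b_h=\int_0^he^{As}ds\,b.
\end{equation*}
We take
\begin{equation}\label{v}
v=-cz-\kappa\dot z,\qquad\kappa\ge0,
\end{equation}
where $c>0$ is the same for all holds, while $h$ and $\kappa$ may vary. This is \eqref{PD} with $K=F-cgf$ and $G_j=-\kappa_jgf$. One hold has the matrix
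\begin{equation*}
M_c(h,\kappa)=A_h-b_h(c\,fC+\kappa\,fCA).
\end{equation*}
Let $\mathcal S_c$ be the set of limits of sequences of finite products of these matrices, where the total duration $\sum h$ is bounded along each sequence. It is closed under multiplication.

We will show that $0\in\mathcal S_c$ for all large $c$. Then there is $T^*$ such that some product of duration $T\le T^*$ has norm less than $e^{-\alpha T^*}$. Repeating this product periodically gives the required law \eqref{PD}.

\emph{Step 0: Admissible motions.} We have
\begin{equation*}
M_c(h,\kappa)=I+h[A_F-b(c\,fC+\kappa\,fCA)]+O(h^2).
\end{equation*}
By the convergence of Euler's scheme, $\mathcal S_c$ contains the transition matrices of \eqref{sys}, \eqref{v} for all continuous $\kappa(t)\ge0$.

Define the open set $\mathcal C=\{x\mid z\dot z<0\}$. If
\begin{equation}\label{free}
x\in\mathcal C\quad\text{and}\quad|v|\le c|z|,
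\end{equation}
then \eqref{v} holds with $\kappa=-(v+cz)/\dot z\ge0$. So, in the two cases below, the final state is the image of the initial state under an element of $\mathcal S_c$:
\begin{itemize}
\item a hold whose initial state and input satisfy \eqref{free};
\item an arc of \eqref{sys} with continuous $v$ that satisfies \eqref{free} throughout.
\end{itemize}

Write $x\leadsto\hat x$ if, for every neighborhood $\hat{\mathcal U}$ of $\hat x$, there are a neighborhood $\mathcal U$ of $x$ and a number $c_0$ such that $\mathcal S_c\tilde x\cap\hat{\mathcal U}\ne\emptyset$ for all $\tilde x\in\mathcal U$ and $c\ge c_0$. This relation is transitive, and the set $\{\hat x\mid x\leadsto\hat x\}$ is closed. Using the same input $v$ for nearby initial states and taking $c$ large, we obtain:
\begin{itemize}
\item[(a)] $x\leadsto A_hx+b_hv$ for all $x\in\mathcal C$, $v\in\R$, $h\in(0,\bar h]$;
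\item[(b)] $x(t')\leadsto x(t'')$ for every solution of \eqref{sys} with continuous $v$ that stays in $\mathcal C$ on $[t',t'']$.
\end{itemize}

\emph{Step 1: Changing the derivatives.} We claim that
\begin{equation*}
x^0=(z^0,\xi^0,\eta^0)\leadsto(z^0,\hat\xi,\eta^0)\quad\text{if}\quad z^0\hat\xi_1<0.
\end{equation*}
Here $x^0$ need not lie in $\mathcal C$. By symmetry, assume $z^0>0$ and $\hat\xi_1<0$. Put $c=\varepsilon^{1-r}$, $s=t/\varepsilon$, and $w_i=\varepsilon^{i-1}\xi_i$ for $1\le i\le r-1$. With primes denoting $d/ds$, the system \eqref{sys} becomes
\begin{equation}\label{fast}
\begin{aligned}
z'&=\varepsilon w_1,\qquad\eta'=\varepsilon(Q\eta+Pz),\\
w_i'&=w_{i+1}\quad(i<r-1),\\
w_{r-1}'&=v/c+\varepsilon\,\ell_\varepsilon(z,w,\eta).
\end{aligned}
\end{equation}
The linear form $\ell_\varepsilon=\varepsilon^{r-2}fCA_F^rx$ has coefficients bounded for $\varepsilon\le1$, because $|\xi_i|\le\varepsilon^{2-r}|w_i|$. In this step, $o(1)$ refers to the joint limit in which $\varepsilon\to0$ and the initial state tends to $x^0$.

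Initially, $w=\col\{\xi_1^0,0,\ldots,0\}+o(1)$. First apply $v=-cz$, that is, $\kappa=0$. On bounded intervals of $s$, \eqref{fast} gives $(z,\eta)=(z^0,\eta^0)+o(1)$ and
\begin{equation*}
\textstyle w_i(s)=\delta_{i1}\xi_1^0-z^0\frac{s^{r-i}}{(r-i)!}+o(1).
\end{equation*}
Stop at a fixed $s$ for which all these limits are negative, and reset $s$ to zero. Define
\begin{align*}
\pi(s)&=\textstyle\sum_{i=1}^{r-1}w_i(0)\frac{s^{i-1}}{(i-1)!},\\
\hat\pi(s)&=\textstyle\sum_{i=1}^{r-1}\varepsilon^{i-1}\hat\xi_i\frac{(s-L)^{i-1}}{(i-1)!}.
\end{align*}
Let $\chi\colon[0,1]\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ near $1$. On $[0,L]$, prescribe
\begin{equation*}
w_1(s)=\chi(s/L)\pi(s)+[1-\chi(s/L)]\hat\pi(s).
\end{equation*}
This matches the current state at $s=0$. By \eqref{fast}, it determines the whole trajectory and a continuous input $v$.

The polynomials $\pi$ and $\hat\pi$ have degrees at most $r-2$. For $L\ge1$ and $i\le r-2$, their $i$th derivatives on $[0,L]$ are $O(L^{r-2-i})$. The Leibniz rule gives $|w_1^{(r-1)}|\le M/L$, where $M$ does not depend on $L$, on small $\varepsilon$, or on the initial state near $x^0$.

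Fix $L\ge1$ with $M/L\le z^0/2$. On $[0,L]$, we have $\pi<0$ and $\hat\pi=\hat\xi_1+o(1)$, so $w_1<0$. Moreover, $(z,\eta)=(z^0,\eta^0)+o(1)$ and $|v|/c\le z^0/2+o(1)$. Thus \eqref{free} holds throughout. At $s=L$, we have $\xi=\hat\xi$ exactly, which proves the claim.

\emph{Step 2: Changing the output.} Let $x=(z,\xi,\eta)$ and $\hat x=(\hat z,\hat\xi,\eta)$ lie in $\mathcal C$. We claim that $x\leadsto\hat x$.

For $i\le r-1$, the vector $A_F^ib$ has zero $\eta$-coordinate. This follows by induction from $\dot\eta=Q\eta+Pz$ and $fCA_F^ib=0$, $i\le r-2$. By \eqref{AF}, the $\eta$-coordinate of $b_h$ is therefore $O(h^{r+1})$, and
\begin{equation}\label{bh}
fCb_h=h^r/r!+O(h^{r+1}).
\end{equation}
Apply (a) with $v=r!(\hat z-z)/h^r$. Since $A_h\to I$, the resulting point $(z_h,\xi_h,\eta_h)$ satisfies $(z_h,\eta_h)\to(\hat z,\eta)$ as $h\to0$. By Step~1, $x\leadsto(z_h,\hat\xi,\eta_h)$ for small $h$. Closedness gives $x\leadsto\hat x$.

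\emph{Step 3: Changing the internal state.} A solution of \eqref{sys} with $z(t)=\zeta e^{-t}$, $\zeta\ne0$, stays in $\mathcal C$. By (b) and Step~2, such arcs can be concatenated, with $(z,\xi)$ reset between them. The resulting piecewise exponential functions $z$ are dense in $L^1(0,1)$. Since $(Q,P)$ is controllable, they steer $\dot\eta=Q\eta+Pz$ from a given point to a dense set of points. Using Steps~1 and~2 at the two ends and then closedness, we obtain
\begin{equation}\label{trans}
x\leadsto\hat x\quad\text{whenever}\quad fCx\ne0,\ \hat x\in\mathcal C.
\end{equation}

\emph{Step 4: Steering an open set to zero.} Say that $x$ is \emph{annihilated} if $Sx=0$ for some $S\in\mathcal S_c$. For small $h$, let $x^*=-A_h^{-1}b_h=O(h)$. A hold of length $h$ with $v=1$ takes $x^*$ to zero. Its input is $u^*=FCx^*+g=g+O(h)$, and $x^*=-\int_0^he^{-As}ds\,Bu^*$. By \eqref{rd},
\begin{align*}
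fCx^*&=(-h)^r/r!+O(h^{r+1}),\\
fCAx^*&=(-h)^{r-1}/(r-1)!+O(h^r).
\end{align*}
Fix $h\le\bar h$ so small that $x^*\in\mathcal C$ and, by \eqref{bh}, $fCb_h\ne0$.

For small $\theta\in(0,\bar h]$, the pair $(A_\theta,b_\theta)$ is controllable, since $(A_\theta-I)/\theta\to A_F$ and $b_\theta/\theta\to b$. Given $v_1,\ldots,v_n\in(-1,1)$, define
\begin{equation*}
x_n=x^*,\qquad x_{j-1}=A_\theta^{-1}(x_j-b_\theta v_j),\quad j=n,\ldots,1.
\end{equation*}
All these points are $x^*+O(\theta)$. Fix $\theta$ so small that they lie in a compact subset of $\mathcal C$. By controllability, the points $x_0$ form a nonempty open set $\mathcal W\subset\mathcal C$. For large $c$, condition \eqref{free} holds for each of the $n+1$ holds that take $x_0$ through $x_1,\ldots,x_n$ to zero. So every point of $\mathcal W$ is annihilated.

\emph{Step 5: Steering every state to zero.} By \eqref{trans}, $b_h\leadsto\hat x$ for $\hat x\in\mathcal W$. Hence there are a neighborhood $\mathcal U$ of $b_h$ and a number $c_0$ such that, for each $c\ge c_0$, all points of $\mathcal U$ and their scalar multiples are annihilated.

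The determinant of $A^c=A_F-c\,bfC$ is affine in $c$. It is not identically zero, because the numerator and the denominator of the transfer function of the minimal system \eqref{sys} have no common root at the origin. Increase $c_0$ so that $A^c$ is invertible for $c\ge c_0$, and fix such a $c$.

If $fCAx\ne0$, then
\begin{equation*}
M_c(h,\kappa)x/(-\kappa\,fCAx)\to b_h\quad\text{as }\kappa\to\infty,
\end{equation*}
so $x$ is annihilated. For an arbitrary $x\ne0$, first follow \eqref{sys}, \eqref{v} with $\kappa=0$. Along this motion, $\dot z(t)=fCe^{A^ct}A^cx$. This is not identically zero, since $(A^c,fC)$ is observable and $A^cx\ne0$. Thus every $x$ is annihilated, with the same $c$.

Finally, we remove one direction at a time, as in output nullification (cf.~\cite{Artstein2005}). If $0\ne S\in\mathcal S_c$, choose $S'\in\mathcal S_c$ that annihilates a nonzero vector in the range of $S$. Then $S'S\in\mathcal S_c$ has smaller rank than $S$. After at most $n$ repetitions, we get $0\in\mathcal S_c$.

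\section{Proof of Theorem~\ref{th:3}}\label{app:3}
(i) Let $K_0\ge0$. For the solution starting from $\col\{1,0,\ldots,0\}$, all derivatives of $y$ stay nonnegative, so $y\ge1$.

For $K_0<0$, we use the positivity of a second compound system (cf.~\cite{Muldowney1990}). Take the two solutions that start from the first and the second coordinate vectors. Denote their components by $x_i=y^{(i-1)}$ and $\tilde x_i=\tilde y^{(i-1)}$, $1\le i\le r+1$, so that the last components are the inputs. Put $d_{ij}=x_i\tilde x_j-x_j\tilde x_i$. Between the sampling instants,
\begin{equation*}
\dot d_{ij}=d_{i+1,j}+d_{i,j+1},\qquad1\le i<j\le r+1,
\end{equation*}
where $d_{jj}=d_{i,r+2}=0$. At the sampling instants, $d_{ij}$ is continuous for $j\le r$, and $d_{i,r+1}$ is reset to $-K_0d_{1i}$.

Initially, $d_{12}=1$ and the other $d_{ij}$ with $i<j\le r$ vanish. Both the flow and the resets preserve the nonnegativity of all $d_{ij}$ with $i<j$. Hence $d_{12}(t)\ge1$ for all $t$, and the two solutions cannot both converge to zero.

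(ii) Suppose that \eqref{SD} is stabilizing for $t_k=kh$. By Lemma~\ref{lem:EF}, the characteristic polynomial of the discrete-time loop is
\begin{equation*}
\textstyle\Delta(z)=z^{N-1}(z-1)^r-\frac{h^r}{r!}E_r(z)\sum_{i=0}^{N-1}K_iz^{N-1-i}.
\end{equation*}
It is monic, and its roots $z_j$ satisfy $|z_j|<1$. Put
\begin{equation*}
\textstyle\Pi(s)=(1-s)^{N-1+r}\Delta\bigl(\frac{1+s}{1-s}\bigr)=\prod_j[(1-z_j)+(1+z_j)s].
\end{equation*}
A real root contributes a factor with positive coefficients. So does a conjugate pair, which gives
\begin{equation*}
|1-z_j|^2+2(1-|z_j|^2)s+|1+z_j|^2s^2.
\end{equation*}
Hence $\Pi$ has positive coefficients.

By Lemma~\ref{lem:EF}, the polynomial $R(s)=(1-s)^{r-1}E_r(\frac{1+s}{1-s})$ is even, has only real roots, and satisfies $R(0)>0$. Thus $R(s)=R(0)\prod_j(1-\beta_j^2s^2)$ with real $\beta_j$, and the Taylor coefficients of $1/R$ at zero are nonnegative. It follows that \emph{every} Taylor coefficient of $\Pi(s)/[(1-s)R(s)]$ is positive. On the other hand,
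\begin{equation*}
\Pi(s)=(2s)^r(1+s)^{N-1}+(1-s)R(s)q(s),
\end{equation*}
where
\begin{equation*}
\textstyle q(s)=-\frac{h^r}{r!}\sum_{i=0}^{N-1}K_i(1+s)^{N-1-i}(1-s)^i
\end{equation*}
has degree at most $N-1$. Therefore,
\begin{equation*}
\frac{\Pi(s)}{(1-s)R(s)}=q(s)+O(s^r).
\end{equation*}
So the coefficient of $s^{r-1}$ in $q$ is positive, which implies $N\ge r$.

\end{document}
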